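# The troublesome phase: discontinuity of sparse regularization for complex Fourier and Walsh data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gottschling, Antun, Adcock and Hansen contrast the instability of deep learning with a Lipschitz bound for $\ell^1$ regularization, valid at the measurements of exactly sparse images. We show that, for complex data, even continuity can fail away from those measurements, whichever minimizers are selected.

With pixel sparsity, and for every symmetric Fourier or Walsh pattern that contains the zero frequency and is not a subgroup, basis pursuit is discontinuous at the measurements of every positive image. Complex white noise triggers the jump. If the image has bounded dynamic range, and the sampling rate and coherence are small enough, then with high probability vanishingly small noise moves the reconstruction by any prescribed multiple of the norm of the image. For nearly flat images and small coherence, a constant multiple persists up to sampling rate $1/2$.

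For Walsh sampling with Haar wavelets we determine all patterns that admit a continuous basis pursuit decoder. For random Fourier sampling with Haar wavelets we prove discontinuity with high probability, under conditions on the weights and sample numbers. In the discontinuous cases, the Lipschitz bound cannot be extended to any neighbourhood of a sparse model that uses the affected wavelet level.

**Keywords:** sparse regularization, stability, inverse problems, compressed sensing, continuous selections

**Mathematics Subject Classification (2010):** 65R32, 94A08, 90C31, 60G15

## 1 Introduction

Sparse regularization is the usual benchmark for the stability of learned image reconstruction. Gottschling, Antun, Adcock and Hansen [11] explain the difference between the two approaches through *kernel awareness*. A method that recovers two distant images with nearly equal measurements must be unstable. Training can produce such pairs, whereas the hypotheses of compressed sensing exclude them among sparse images.

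### 1.1 Stability at the model and stability near it

Let $A\in\mathbb C^{m\times N}$ be the sampling operator, and let $\mathcal M_2$ be the set of measurements of images whose Haar coefficients are sparse in levels. The proofs of [11, Theorems 6.3(i) and 6.5(i)] treat a weighted $\ell^1$ decoder $\Phi$ with suitable random Walsh or Fourier sampling. They show that, with high probability,

$$d^H(\Phi(y+e),\Phi(y))\le C(\log N)^{1/4}\|e\|_2,\qquad y\in\mathcal M_2,\ e\in\mathbb C^m, \tag{1.1}$$

where $d^H$ is the Hausdorff distance.

The base point in (1.1) must come from an exactly sparse image. Images in applications are not exactly sparse, so it matters how much of (1.1) survives at other base points.

### 1.2 Contributions

We allow the decoder to choose any minimizer, and to choose its regularization parameter as a function of the data. Our first question is the following.

*I. Can random noise of vanishing size change an $\ell^1$ reconstruction by a fixed amount?*

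In §3 we consider pixel sparsity, symmetric patterns containing the zero frequency, and regularization parameters at most half the smallest pixel value. We find:

- (i) **Every positive image gives a discontinuity,** unless the pattern is a subgroup (Theorem 3.2).
- (ii) **Complex white noise triggers the jump.** For images of bounded dynamic range, the relative jump tends to infinity in probability as the sampling rate and the coherence tend to zero. For nearly flat images, small coherence and $m\le N/2$, it exceeds an absolute constant with high probability. Both statements are uniform in the dimension and the pattern (Theorem 3.3).

*II. Does (1.1) extend to a neighbourhood of $\mathcal M_2$, with any finite constant?*

In §4 we work in the wavelet setting of [11]. We find:

- (iii) **For Walsh sampling, continuity is incompatible with compressed sensing.** A continuous basis pursuit decoder exists if and only if the samples in each band form an affine subspace or are absent. In that case no undersampled band can distinguish all $1$-sparse vectors (Theorem 4.1).
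- (iv) **Random Fourier sampling also gives discontinuities.** For example, with equal weights and $m\le N/16$, this happens with probability tending to one as $m\to\infty$, provided the top band receives at least $m^{4/5}$ samples (Theorem 4.2).
- (v) **The bound (1.1) does not extend.** In the discontinuous cases of (iii) and (iv), if the model uses the affected level, then $\Phi$ has infinite local Lipschitz constant at points arbitrarily close to $\mathcal M_2$ (Corollary 4.3).

### 1.3 Related work

Over the reals, $\ell^1$ problems are polyhedral. Finzel and Li [9] give Lipschitz selections of best $\ell^1$ approximations. Meng, Wu and Yang [14] prove that the solution sets of basis pursuit and the LASSO depend Lipschitz continuously on the data, for every real matrix of full row rank. Local estimates appear in [3]. The complex LASSO is a group LASSO, whose solution map is locally Lipschitz wherever it is locally single-valued [7, 15].

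Ties between minimizers for subsampled Hadamard and Hadamard–Haar matrices were observed by Bastounis, Hansen and Vlačić [2, §20]. By [14], ties alone do not imply discontinuity.

The smallest instance of our mechanism is classical. For three rows of the $4\times4$ Hadamard matrix, complex basis pursuit computes the Euclidean median of four points in the plane, which jumps near collinear configurations (see [8]). The new results here are the classification, the theorem on random Fourier patterns, the theorem for all positive images, and the dimension-free bounds under random noise.

Instabilities of sparse regularization have been studied empirically [1, 10], and the later version [12] of [11] discusses this evidence. Lipschitz decoders do exist under the restricted isometry property [6], so the defect lies with the $\ell^1$ decoder.

Two ideas in our proofs are borrowed. Kernel vectors supported on subgroups appear in [4, 5]. The constrained random walk in Lemma 5.3 is a variant of the walk of Lovett and Meka [13].

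### 1.4 Summary and outlook

Kernel awareness on sparse images does not make $\ell^1$ regularization continuous elsewhere. This contradicts no recovery guarantee, since our jumps occur at images outside the sparse model. Complex perturbations, as occur in MRI, are essential by [14].

The constants in Theorem 3.3 are poor, and we have not optimized them. We do not know whether its first part holds for every bounded dynamic range. Other wavelets and total variation are not treated.

### 1.5 Outline

Definitions are in §2. Questions I and II are answered in §3 and §4. All proofs are in §5.

## 2 Sparse regularization overview

Let $H$ be unitary, and let $\|c\|_w=\sum_jw_j|c_j|$ with positive weights. For $\lambda>0$ put

$$S_\lambda(y)=\operatorname*{argmin}_{x\in\mathbb C^N}\ \tfrac12\|Ax-y\|_2^2+\lambda\|Hx\|_w .$$

Let $S_0(y)$ be the set of minimizers of $\|Hx\|_w$ among the least-squares solutions of $Ax=y$.

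**Definition 2.1** ($\ell^1$ decoder). An *$\ell^1$ decoder* is a map $\Psi:\mathbb C^m\to\mathbb C^N$, together with a function $\lambda:\mathbb C^m\to[0,\infty)$, such that $\Psi(y)\in S_{\lambda(y)}(y)$ for all $y$. It is a *basis pursuit decoder* if $\lambda\equiv0$.

No regularity of $\Psi$ or $\lambda$ is assumed. By Lagrange duality, the definition covers every selection from

$$\operatorname*{argmin}\{\|Hx\|_w:\|Ax-y\|_2\le\eta(y)\}, \tag{2.1}$$

for any rule $\eta$ that makes the problem feasible.

In the *multilevel setting* of [11], $N=2^{r-1}$ and $H$ is the Haar transform. Level 1 consists of the constant function, and we set $n_1=1$. Level $l\ge2$ consists of $n_l=2^{l-2}$ wavelets. The weight takes a constant value $w_l$ on level $l$.

The frequencies are divided into bands of the same sizes. Walsh bands are consecutive in the sequency order. The Fourier bands are $\{0\}$, $\{1\}$ and, for $l\ge3$,

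$$\{-n_l+1,\dots,-n_l/2\}\cup\{n_l/2+1,\dots,n_l\}.$$

A pattern lists $m_l$ frequencies from band $l$, with repetitions allowed, and $m=\sum_l m_l$. Each listed frequency contributes to $A$ its row of the unitary transform, multiplied by $\sqrt{n_l/m_l}$.

Given sparsities $s_1,\dots,s_r$ with sum $s$, let $\mathcal M_2$ be the set of measurements of images with at most $s_l$ nonzero coefficients in each level $l$. The decoder $\Phi$ of [11] is (2.1) with $w_l=\sqrt{s/s_l}$ and $\eta(y)=\operatorname{dist}(y,\mathcal M_2)$. Levels with $s_l=0$ are deleted, which does not affect our arguments at the remaining levels.

## 3 Positive images: why vanishing noise changes the reconstruction

In this section $H=I$ and all weights equal one.

**Definition 3.1** (Symmetric sampling). Let $\Omega$ be a set of $m$ characters of an abelian group of order $N$. Suppose that $\Omega$ contains the trivial character and is closed under conjugation. The matrix $A$ with rows $\bar\chi/\sqrt N$, $\chi\in\Omega$, is called a *symmetric sampling operator*. Its *coherence* is

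$$\mu=\frac Nm\max_{j\ne k}|(A^*A)_{jk}|.$$

This covers Fourier sampling in any dimension with $0\in\Omega=-\Omega$, and every Walsh pattern containing the constant function. The coherence is the restricted isometry constant of order two of $\sqrt{N/m}\,A$, so it is small for good compressed sensing matrices.

**Theorem 3.2** (Discontinuity at every positive image). *Let $A$ be a symmetric sampling operator such that $\Omega$ is not a subgroup. Let $x\in(0,\infty)^N$, and let $\Psi$ be an $\ell^1$ decoder with $\lambda(Ax)<\min_jx_j$. Then $\Psi$ is discontinuous at $Ax$.*

This theorem gives neither the size of the jump nor the proportion of perturbations that cause it. The next result bounds both from below.

**Theorem 3.3** (White noise triggers the jump). *Let $A$ be a symmetric sampling operator, and let $x\in\mathbb R^N$ satisfy $0<a\le x_j\le\kappa a$ for all $j$. Let $\Psi$ be an $\ell^1$ decoder with $\lambda(y)\le a/2$ for all $y$ near $Ax$. Let the real and imaginary parts of $\xi\in\mathbb C^m$ be independent standard Gaussian vectors, and put*

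$$J(\xi)=\liminf_{\sigma\downarrow0}\frac{\|\Psi(Ax+\sigma\xi)-\Psi(Ax)\|_2}{\|x\|_2}.$$

- *(i) (Moderate undersampling). There are absolute constants $c,C>0$ such that, if $m\le N/2$ and $\kappa\le1+c$, then $J(\xi)\ge c$ on an event of probability at least $1-C\mu$.*
- *(ii) (Strong undersampling). For every $\kappa\ge1$, $R>0$ and $\nu>0$ there is $\delta=\delta(\kappa,R,\nu)>0$ such that, if $m/N\le\delta$ and $\mu\le\delta$, then $J(\xi)\ge R$ on an event of probability at least $1-\nu$.*

**Remark 3.4** (Comparison with neural networks). A network with continuous activations has $J\equiv0$, however large its Lipschitz constant. The probability of the random instabilities discussed in [11, §3.2], measured as a fixed change in the output, therefore tends to zero with the noise level. In Theorem 3.3 neither the probability nor the size of the change does.

## 4 Wavelets: the Lipschitz bound does not extend beyond the model

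We now use the multilevel setting. The support of an image means the support of its Haar coefficients.

### 4.1 Walsh sampling: a complete classification

Let $\Omega_l$ be the set of $\pm1$-valued Walsh functions sampled in band $l$. We call $\Omega_l$ *affine* if the product of any three of its members belongs to it.

**Theorem 4.1** (Classification of Walsh patterns). *For any Walsh pattern and any level weights, the following hold.*

- *(i) (Affine patterns). If every $\Omega_l$ is affine, then $y\mapsto A^\dagger y$ is a basis pursuit decoder. If an affine $\Omega_l$ is neither empty nor the whole band, then two level-$l$ columns of $AH^*$ are parallel.*
- *(ii) (All other patterns). Suppose that $\Omega_\ell$ is not affine. Then there are disjoint sets $C_\pm$ in level $\ell$ and real images $x_\pm,x'_\pm$ with the following properties. Their coefficients have modulus $1/|C_\pm|$ on $C_\pm$ and vanish elsewhere. Moreover $Ax_+=Ax_-=:y_0\neq0$. With $e_\pm=iAx'_\pm$,*
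$$\text{every element of }S_\lambda(y_0+\varepsilon e_\pm)\text{ is supported in }C_\pm\qquad(\varepsilon>0,\ \lambda\ge0).$$
- *(iii) (Exact recovery). In (ii), suppose also that no two level-$\ell$ columns of $AH^*$ are parallel. Then $|C_\pm|\le m_\ell$ and $S_0(y_0+\varepsilon e_\pm)=\{x_\pm+i\varepsilon x'_\pm\}$ for every $\varepsilon>0$.*

*In particular, a continuous basis pursuit decoder exists if and only if every $\Omega_l$ is affine.*

Parts (ii) and (iii) apply whenever band $\ell$ is not fully sampled and basis pursuit recovers every single wavelet of level $\ell$. Basis pursuit then recovers, exactly and uniquely, two images a fixed distance apart whose measurements are arbitrarily close. This is the configuration that [11, Theorem 3.1] identifies as the cause of instability in deep learning.

### 4.2 Random Fourier sampling

**Theorem 4.2** (Discontinuity for Fourier patterns). *Let $\ell$ be a level such that $1\le m_\ell\le m\le n_\ell/8$ and*

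$$w_l\ge2^{(1-|l-\ell|)/2}w_\ell\qquad(l\ne\ell). \tag{4.1}$$

*Draw the $m_\ell$ frequencies of band $\ell$ independently and uniformly, and fix the other frequencies arbitrarily. With probability at least*

$$1-3\sqrt{m_\ell}\,\exp(-c\,m_\ell^4/m^3),$$

*where $c>0$ is absolute, the following holds. There are disjoint sets $C_\pm$ in level $\ell$ of size at most $32m$, vectors $e_\pm\in\mathbb C^m$, and measurements $y_0\ne0$ of an image supported in $C_+\cup C_-$. For every $\ell^1$ decoder $\Psi$, every limit point of $\Psi(y_0+\varepsilon e_\pm)$ as $\varepsilon\downarrow0$ is supported in $C_\pm$.*

Condition (4.1) holds whenever $w_\ell$ is a smallest weight. For $\Phi$, this means that $s_\ell$ is a largest sparsity.

### 4.3 Consequences for the Lipschitz bound

**Corollary 4.3** (No extension of (1.1)). *Assume the conclusion of Theorem 4.1(ii) or of Theorem 4.2. Then every $\ell^1$ decoder satisfies, for every $t>0$,*

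$$\max_\pm\ \liminf_{\varepsilon\downarrow0}\|\Psi(ty_0+\varepsilon e_\pm)-\Psi(ty_0)\|_2\ge\frac{\|\Psi(ty_0)\|_2}{\sqrt2}. \tag{4.2}$$

*If $s_\ell\ge1$, then no selection of $\Phi$ is continuous at $ty_0$, and $\Phi$ is not Hausdorff continuous there. Hence (1.1) fails, with any finite constant, on every neighbourhood of $\mathcal M_2$.*

**Remark 4.4** (The jump is nearly as large as possible). In Theorem 4.1(iii), $\|x_+-x_-\|_2\ge\sqrt{2/m_\ell}$. When the recovery estimate [11, Theorem 8.2] holds, it bounds the diameter of $S_0(y_0)$ by $C/\sqrt{s_\ell}$. Under the sampling rule [11, (6.3)] with fixed failure probability, these quantities differ only by logarithmic factors. An arbitrarily small perturbation can thus switch on almost the whole error that the estimate permits.

## 5 Proofs of the main results

### 5.1 Preliminary results

Put $B=AH^*\operatorname{diag}(w)^{-1}$. We work with the coefficients $z=\operatorname{diag}(w)Hx$, so that the penalty is $\|z\|_1$, and we keep the notation $S_\lambda$. Multiplying columns of $B$ by unimodular numbers changes only the phases of the minimizers. Products and functions of vectors are taken entrywise.

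We use three standard facts about $z\in S_\lambda(y)$:

- $\|z\|_1\le\|B^\dagger y\|_1$, so decoders are locally bounded.
- If $z\ne0$, then $\lambda=\|B^*(y-Bz)\|_\infty$.
- If $\lambda\ge\|B^*y\|_\infty$, then $z=0$.

**Lemma 5.1.** *Let $y=Bx+\lambda u$ with $\lambda\ge0$, and put $D(z)=\|z\|_1-\operatorname{Re}\langle z,B^*u\rangle$. Every $z\in S_\lambda(y)$ satisfies*

$$D(z)\le D(x),\qquad\|B(z-x)\|_2^2\le2\lambda(D(x)-D(z)).$$

*Proof.* For $\lambda>0$, the objective at $z$ minus the objective at $x$ equals $\frac12\|B(z-x)\|_2^2+\lambda(D(z)-D(x))$, and this is at most zero. For $\lambda=0$ we have $Bz=Bx$ and $\|z\|_1\le\|x\|_1$. ∎

The next lemma describes how an imaginary perturbation breaks a tie.

**Lemma 5.2.** *Let $W$ be a set of indices, and let $f=B^*u$ and $g=B^*v$. Suppose that $f=1$ and $g$ is real on $W$, and that $|f|<1$ off $W$. Along a sequence $\varepsilon\downarrow0$, let $\lambda_\varepsilon\ge0$ be bounded. Let $p_\varepsilon\to p$ and $q_\varepsilon\to q$ be real vectors supported in $W$, with $p>0$ on $W$. Suppose that*

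$$y_\varepsilon=B(p_\varepsilon+i\varepsilon q_\varepsilon)+\lambda_\varepsilon(u+i\varepsilon v),\qquad z_\varepsilon\in S_{\lambda_\varepsilon}(y_\varepsilon),\qquad z_\varepsilon\to z. \tag{5.1}$$

*Then $z$ is nonnegative and supported in $W$, $\sum_j z_j=\sum_j p_j$, and*

$$\sum_{j\in W}z_jg_j^2\ge\sum_{j\in W}\Big(2q_jg_j-\frac{q_j^2}{p_j}\Big). \tag{5.2}$$

*Proof.* Apply Lemma 5.1 with $x_\varepsilon=p_\varepsilon+i\varepsilon q_\varepsilon$ and $u+i\varepsilon v$, and call the resulting functional $D_\varepsilon$. On $W$ we have $|f+i\varepsilon g|\le1+\varepsilon^2g^2/2$. Off $W$ this modulus is less than one for small $\varepsilon$. Also $|x_\varepsilon|\le p_\varepsilon+\varepsilon^2q_\varepsilon^2/(2p_\varepsilon)$ on $W$. Hence

$$-\frac{\varepsilon^2}2\sum_W|z_\varepsilon|g^2\le D_\varepsilon(z_\varepsilon)\le D_\varepsilon(x_\varepsilon)\le\frac{\varepsilon^2}2\sum_W\Big(\frac{q_\varepsilon^2}{p_\varepsilon}-2q_\varepsilon g\Big).$$

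Dividing by $\varepsilon^2$ and passing to the limit gives (5.2) with $|z|$ in place of $z$.

Both middle terms tend to zero. Thus $\|z\|_1=\operatorname{Re}\langle z,f\rangle$, which forces $z$ to be nonnegative and supported in $W$. The second inequality of Lemma 5.1 gives $Bz=Bp$. Pairing this with $u$ gives $\sum z_j=\sum p_j$. ∎

### 5.2 Proof of Theorem 3.2

For a symmetric sampling operator, $B=A$ and $AA^*=I$. The matrix $P=A^*A$ is a real orthogonal projection of rank $m$, with diagonal entries $m/N$ and $P\mathbf 1=\mathbf 1$. Let $V=P\mathbb R^N$, and let $V^\perp$ be its orthogonal complement in $\mathbb R^N$.

Write $\lambda=\lambda(Ax)$ and $z^0=\Psi(Ax)$. Lemma 5.1, applied to $Ax=A(x-\lambda\mathbf 1)+\lambda A\mathbf 1$, gives

$$z^0\ge0,\qquad Pz^0=P(x-\lambda\mathbf 1). \tag{5.3}$$

In particular, $z^0\ne0$. Suppose that $\Psi$ is continuous at $Ax$. Then so is $\lambda(\cdot)$, by the second fact in §5.1.

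Take $g\in V$ and a strictly positive $p\in x-\lambda\mathbf 1+V^\perp$. The data $y_\varepsilon=Ax+i\varepsilon A(pg+\lambda g)$ have the form (5.1), with $W$ the set of all indices, $\lambda_\varepsilon=\lambda(y_\varepsilon)$, and

$$u=A\mathbf 1,\quad v=Ag,\quad p_\varepsilon=p+(\lambda-\lambda_\varepsilon)\mathbf 1,\quad q_\varepsilon=pg+(\lambda-\lambda_\varepsilon)g.$$

By Lemma 5.2, the quadratic form $g\mapsto\sum_j(z^0_j-p_j)g_j^2$ is nonnegative on $V$. Its trace is $\frac mN\sum_j(z^0_j-p_j)=0$, so it vanishes identically.

Since $p$ ranges over a relatively open subset of a translate of $V^\perp$, we obtain $g^2\in V$ for all $g\in V$. By polarization, the complex span of $\Omega$ is closed under multiplication. Thus $\Omega$ is a subgroup, a contradiction. ∎

### 5.3 Proof of Theorem 3.3

Write $\operatorname{Av}f=N^{-1}\sum_jf_j$. The vector $g=\sqrt{N/m}\,\operatorname{Im}A^*\xi$ is a centred Gaussian vector in $V$. Its covariance $\rho=(N/m)P$ has unit diagonal. Put

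$$\theta=\frac mN+\mu\Big(1-\frac mN\Big).$$

We may assume throughout that $m\le N/2$. The identity $\sum_k\rho_{jk}^2=N/m$ gives

$$\sum_{j,k}P_{jk}^2|\rho_{jk}|\le m\theta,\qquad\frac1m\le2\mu^2. \tag{5.4}$$

Let $\gamma$ denote a standard normal variable. If the Hermite expansion of $\psi$ has no terms of degree below $d$, then Mehler's formula gives

$$|\mathbb E\,\psi(g_j)\psi(g_k)|\le|\rho_{jk}|^d\,\mathbb E\psi(\gamma)^2. \tag{5.5}$$

In particular, for even $\psi$,

$$\operatorname{Var}(\operatorname{Av}\psi(g))\le\operatorname{Var}(\psi(\gamma))/m. \tag{5.6}$$

To use Lemma 5.2, we need a positive image that has the same measurements as $\mathbf 1$ and puts extra mass where $g^2$ is large. Projecting onto $V^\perp$ gives no dimension-free control of the entries. The following lemma supplies that control.

**Lemma 5.3** (Bounded approximation from the kernel). *Let $\phi$ be smooth and even, with bounded derivatives, values in $[\alpha,\alpha']$ and $|\phi'|\le L$. Let $\bar\phi=\mathbb E\phi(\gamma)$ and $b>0$. One can couple $g$ with a random vector $h\in\bar\phi\mathbf 1+V^\perp$, all of whose entries lie in $[\alpha-b,\alpha'+b]$, so that*

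$$\mathbb E\operatorname{Av}(h-\phi(g))^2\le\tfrac{10}9\,\theta\operatorname{Var}(\phi(\gamma))\,e^{21L^2/b^2}.$$

*Proof.* Let $X_t$ be a standard Brownian motion in $\mathbb R^N$, and realize $g$ as the value at time one of $g_t=\sqrt{N/m}\,PX_t$. Define

$$\phi_t(s)=\mathbb E\phi(s+\sqrt{1-t}\,\gamma),\qquad D_t=\operatorname{diag}(\phi_t'(g_t)).$$

By Itô's formula, $\phi_t(g_t)=\bar\phi\mathbf 1+\int_0^tD_s\,dg_s$.

For a set $F$ of indices, let $\Pi_F$ be the orthogonal projection onto the vectors in $V^\perp$ that vanish on $F$. Define

$$h_t=\bar\phi\mathbf 1+\int_0^t\Pi_{F_s}D_s\,dg_s,$$

where $F_s$ is the set of coordinates of $h$ that have reached $\alpha-b$ or $\alpha'+b$ by time $s$. The process is constructed successively between at most $N$ stopping times. A coordinate stops moving when it enters $F_s$. Thus $h=h_1$ satisfies the required constraints.

Let $U(t)=\mathbb E\operatorname{Av}(h_t-\phi_t(g_t))^2$. The error is at least $b$ in modulus on $F_t$, so

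$$\mathbb E|F_t|/N\le U(t)/b^2. \tag{5.7}$$

The Itô isometry gives

$$U(t)=\frac1m\int_0^t\mathbb E\|(I-\Pi_{F_s})D_sP\|_{\rm HS}^2\,ds. \tag{5.8}$$

Fix $F$, and let $E$ be the coordinate projection onto $F$. Let $P'$ be the orthogonal projection onto $(I-E)V$. The space $V+\mathbb R^F$ is the orthogonal sum of $\mathbb R^F$ and $(I-E)V$. Hence $I-\Pi_F=E+P'$ and $(E+P')P=P$.

Taking traces gives $\operatorname{tr}(P'P)=m-m|F|/N$. Since $\operatorname{tr}P'\le m$, it follows that

$$\|P'-P\|_{\rm HS}^2\le2m|F|/N.$$

Let $D$ be diagonal with entries bounded by $L$. Using $(s+t)^2\le\frac{10}9s^2+10t^2$, we obtain

$$\|(I-\Pi_F)DP\|_{\rm HS}^2=\|EDP\|_{\rm HS}^2+\|P'DP\|_{\rm HS}^2\le\tfrac{10}9\|PDP\|_{\rm HS}^2+21L^2m|F|/N. \tag{5.9}$$

Now $\|PDP\|_{\rm HS}^2=\sum_{j,k}P_{jk}^2D_{jj}D_{kk}$, and $\phi_s'$ is odd. By (5.4) and (5.5) with $d=1$,

$$\mathbb E\|PD_sP\|_{\rm HS}^2\le m\theta\,\mathbb E\phi_s'(\sqrt s\,\gamma)^2.$$

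The last expectation integrates over $[0,1]$ to $\operatorname{Var}(\phi(\gamma))$, by the scalar Itô isometry. Combining (5.7)–(5.9),

$$U(t)\le\tfrac{10}9\theta\operatorname{Var}(\phi(\gamma))+\frac{21L^2}{b^2}\int_0^tU(s)\,ds.$$

Gronwall's inequality completes the proof. ∎

Define the *gain*

$$\Gamma(g)=\sup\left\{\frac{(\operatorname{Av}g^2)^2}{\operatorname{Av}(q^2/\pi)}:\ q\in\mathbb R^N,\ \pi\in(0,\infty)^N,\ Pq=g,\ P\pi=\mathbf 1\right\}.$$

**Lemma 5.4** (Lower bounds on the gain).

- *(a) There are absolute constants $\beta\in(0,1/2)$ and $C$ such that, if $m\le N/2$ and $\mu\le1/2$, then $\mathbb P(\Gamma<1+\beta^2)\le C/m$.*
- *(b) For all $R,\nu>0$ there is $\delta>0$ such that, if $m/N\le\delta$ and $\mu\le\delta$, then $\mathbb P(\Gamma<R)\le\nu$.*

*Proof.* (a) Here $\theta\le3/4$. Apply Lemma 5.3 with $\phi=-\cos$ and $b=20$. We have

$$\mathbb E[(\gamma^2-1)\phi(\gamma)]=e^{-1/2},\qquad\operatorname{Var}(\phi(\gamma))=\tfrac12(1-e^{-1})^2.$$

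By Cauchy–Schwarz,

$$\mathbb E\operatorname{Av}\big((h-\bar\phi\mathbf 1)(g^2-1)\big)\ge e^{-1/2}-(1-e^{-1})\sqrt{\tfrac56e^{21/400}}>\tfrac1{100}.$$

The vector $h-\bar\phi\mathbf 1$ lies in $V^\perp$, so it has average zero. Its entries are bounded by $22$. Consequently

$$Z=\max\{\operatorname{Av}(fg^2):f\in V^\perp,\ \|f\|_\infty\le1\}$$

satisfies $\mathbb EZ\ge c_0:=1/2200$.

As a function of $X_1$, the variable $Z$ is a maximum of finitely many quadratic forms. The squared gradient of each is at most $(4/m)\operatorname{Av}g^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le4/m$.

Put $\beta=c_0/8$. By Chebyshev's inequality and (5.6), with probability at least $1-C/m$ we have $Z\ge4\beta$ and $\operatorname{Av}g^2\ge1-\beta^2$. Take $q=g$ and $\pi=\mathbf 1+\beta f$, where $f$ attains $Z$. Since $1/\pi\le1-\beta f+2\beta^2$,

$$\Gamma\ge2\operatorname{Av}g^2-\operatorname{Av}(g^2/\pi)\ge(1-2\beta^2)\operatorname{Av}g^2+\beta Z\ge1+\beta^2.$$

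(b) Choose a smooth, even, nonnegative, compactly supported $\phi$ with $\mathbb E\phi(\gamma)=1$. By placing its support far from zero, we can make $M=\mathbb E\gamma^2\phi(\gamma)$ as large as we wish.

Apply Lemma 5.3 with $\alpha=0$ and $b=1/2$, and put $\pi=(\mathbf 1+h)/2$. Then $\pi\ge1/4$ and $P\pi=\mathbf 1$. Define

$$\psi(s)=s-s\phi(s)/M,\qquad q'=g\phi(g)/M,\qquad q=q'+P\psi(g).$$

Then $Pq=g$.

The function $\psi$ is odd and $\mathbb E\gamma\psi(\gamma)=0$. Thus (5.5) applies with $d=3$, and (5.4) gives

$$\mathbb E\operatorname{Av}(P\psi(g))^2\le\frac{\mathbb E\psi(\gamma)^2}{N}\sum_{j,k}|P_{jk}||\rho_{jk}|^3\le\theta\,\mathbb E\psi(\gamma)^2.$$

Let $C_\phi$ denote constants depending only on $\phi$. At coordinates where $|h-\phi(g)|\le1$, we have $\pi\ge\phi(g)/2$, and hence $q'^2/\pi\le2g^2\phi(g)/M^2$. At the other coordinates, $q'^2/\pi\le C_\phi(h-\phi(g))^2$, because $s\phi(s)$ is bounded. Therefore

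$$\mathbb E\operatorname{Av}(q^2/\pi)\le2\,\mathbb E\operatorname{Av}(q'^2/\pi)+8\,\mathbb E\operatorname{Av}(P\psi(g))^2\le\frac4M+C_\phi\theta.$$

Since $\theta\le2\delta$, this is at most $5/M$ for small $\delta$. Also $\mathbb P(\operatorname{Av}g^2<1/2)\le8/m\le16\delta^2$. Markov's inequality now gives

$$\mathbb P(\Gamma<R)\le20R/M+16\delta^2.$$

Choose first $M$ and then $\delta$. ∎

*Proof of Theorem 3.3.* Fix $\xi$ with $g\ne0$. Let $z$ be a limit point of $\Psi(Ax+\sigma\xi)$ as $\sigma\downarrow0$, and put $\varepsilon=\sigma\sqrt{m/N}$. After passing to a subsequence, the parameters $\lambda_\varepsilon$ converge to some $\lambda\le a/2$.

Let $(q,\pi)$ be admissible in the definition of $\Gamma$, and let $s>0$. Put $p=x-a\mathbf 1+(a-\lambda)\pi$. The data $Ax+\sigma\xi$ have the form (5.1) with $u=A\mathbf 1$, $v=Ag/(s+\lambda)$, and

$$p_\varepsilon=p+(\lambda-\lambda_\varepsilon)\mathbf 1+\sigma\operatorname{Re}A^*\xi,\qquad q_\varepsilon=\Big(1-\frac{\lambda_\varepsilon}{s+\lambda}\Big)q.$$

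Since $\operatorname{Av}(qg)=\operatorname{Av}g^2$, Lemma 5.2 yields

$$\operatorname{Av}z=\operatorname{Av}x-\lambda,\qquad\operatorname{Av}(zg^2)\ge2s\operatorname{Av}g^2-s^2\operatorname{Av}(q^2/p).$$

Use $p\ge(a-\lambda)\pi$ and optimize over $s$, $q$ and $\pi$. This gives $\operatorname{Av}(zg^2)\ge(a-\lambda)\Gamma$. When $\Gamma\ge1$, it follows that

$$\operatorname{Av}(z(g^2-1))\ge\tfrac a2(\Gamma-1)-(\kappa-1)a. \tag{5.10}$$

The noiseless output $z^0=\Psi(Ax)$ does not depend on $\xi$. We show that $Y=a^{-1}\operatorname{Av}(z^0(g^2-1))$ is small. By (5.3), $z^0\ge0$ and $\sum_jz^0_j\le\kappa aN$. The rows of $P$ have norm $\sqrt{m/N}$, so (5.3) also gives $|(\rho z^0)_j|\le\kappa aN/\sqrt m$. Hence

$$z^0_j\le\kappa aN(m^{-1/2}+\mu).$$

Together with (5.4), this gives

$$\mathbb EY^2=\frac2{a^2N^2}\sum_{j,k}z^0_jz^0_k\rho_{jk}^2\le2\kappa^2(\mu^2+\mu+m^{-1/2})\le7\kappa^2\mu. \tag{5.11}$$

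By (5.6), $\operatorname{Av}(g^2-1)^2\le4$ with probability at least $1-C/m$. Suppose that this holds and that $\Gamma\ge1$. Apply Cauchy–Schwarz to $\operatorname{Av}((z-z^0)(g^2-1))$, and use (5.10) and $\|x\|_2\le\kappa a\sqrt N$. Since $\Psi$ is locally bounded and $z$ was an arbitrary limit point,

$$J(\xi)\ge\frac1{2\kappa}\Big(\frac{\Gamma-1}2-(\kappa-1)-|Y|\Big). \tag{5.12}$$

For (i) we may assume $\mu\le1/2$, by taking $C\ge2$. Lemma 5.4(a), (5.4) and (5.11) show that $\Gamma\ge1+\beta^2$ and $|Y|\le\beta^2/8$, except with probability $C\mu$. Then (5.12) proves (i) with $c=\beta^2/16$.

For (ii), take $\delta$ so small that, with probability at least $1-\nu$, we have $\Gamma\ge4\kappa R+2\kappa+1$, $|Y|\le1$ and $\operatorname{Av}(g^2-1)^2\le4$. This is possible by Lemma 5.4(b), (5.4) and (5.11). Then (5.12) gives $J\ge R$. ∎

### 5.4 Proof of Theorem 4.1

The Walsh functions of band $l\ge2$ are products of two factors. One is the Rademacher function that oscillates with the level-$l$ wavelets. The other is one of the $n_l$ Walsh functions that are constant on the supports of those wavelets.

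Thus $B$ is block diagonal, and the minimization decouples across levels. Up to a common factor, the rows of block $l$ are characters $\chi_\omega(j)=(-1)^{\omega\cdot j}$ of $\mathbb F_2^{l-2}$. Rescaling allows us to take this factor to be one.

Identify $\Omega_l$ with the corresponding set of vectors $\omega$. If it is nonempty, changing the signs of columns translates it so that $0\in\Omega_l$. It is then affine exactly when it is a subspace. Level 1 is trivial.

*Part (i).* On a block with $\Omega_l$ a subspace, $B^\dagger B$ averages over cosets of $\Omega_l^\perp$. On a block with no samples it vanishes. It therefore does not increase the $\ell^1$ norm. For $z\in S_0(y)$, we get $B^\dagger y=B^\dagger Bz\in S_0(y)$. The weights are constant on blocks, so this is the decoder $A^\dagger$. If $\Omega_l$ is a proper subspace, the columns indexed by $\Omega_l^\perp\ne\{0\}$ coincide.

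*Part (ii).* Write $\Omega=\Omega_\ell$ and $\Lambda=\operatorname{span}\Omega$. Some subspace of $\Lambda$ is not spanned by its intersection with $\Omega$: take $\{0,\omega\}$ with $\omega\in\Lambda\setminus\Omega$. Let $K$ be a maximal such subspace. Then $K\ne\Lambda$, so we can fix $a\in\Omega\setminus K$.

By maximality, for every $b\in\Lambda\setminus K$ the subspace $K\cup(b+K)$ is spanned by elements of $\Omega$. This has two consequences, the second obtained with $b=a$:

$$\Omega+K=\Lambda,\qquad K=\operatorname{span}\big((\Omega\cap K)\cup((\Omega+a)\cap K)\big). \tag{5.13}$$

Take $j_+=0$ and $j_-\in(\Omega\cap K)^\perp\setminus K^\perp$. Let $C_\pm=j_\pm+K^\perp$ and $p_\pm=\mathbf 1_{C_\pm}/|C_\pm|$. The sets $C_\pm$ are disjoint. Character orthogonality gives

$$(Bp_\pm)_\omega=\mathbf 1_K(\omega)=:u_\omega,\qquad(B(\chi_ap_\pm))_\omega=\chi_{\omega+a}(j_\pm)\mathbf 1_{a+K}(\omega)=:(v_\pm)_\omega.$$

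We take $x_\pm$ and $x'_\pm$ to have coefficients $p_\pm$ and $\chi_ap_\pm$. Then $y_0=u\ne0$ and $e_\pm=iv_\pm$.

Fix a sign. Let $M_0=\|u\|_2^2$ and $M_1=\|v_\pm\|_2^2$, and define $f=B^*u/M_0$ and $g=B^*v_\pm/M_1$. Counting samples with multiplicity,

$$f(j)=\frac1{M_0}\sum_{\omega\in\Omega\cap K}\chi_\omega(j+j_\pm),\qquad g(j)=\frac{\chi_a(j)}{M_1}\sum_{\omega\in\Omega\cap(a+K)}\chi_{\omega+a}(j+j_\pm).$$

Both sums consist of signs, and each contains a term that is identically $1$. Hence $|f|,|g|\le1$. By (5.13), $|f(j)|=|g(j)|=1$ if and only if $j\in C_\pm$. On that set, $f=1$ and $g=\chi_a$.

Let $y=u+i\varepsilon v_\pm$. For $\tau\ge0$ define

$$\alpha=\frac{M_0}{M_0+\tau},\qquad\beta=\frac{\varepsilon M_1}{M_1+\tau},\qquad\lambda=\tau\sqrt{\alpha^2+\beta^2},$$

$$x=(\alpha+i\beta\chi_a)p_\pm,\qquad u'=\frac{\alpha u/M_0+i\beta v_\pm/M_1}{\sqrt{\alpha^2+\beta^2}}.$$

Then $y=Bx+\lambda u'$. The vector $B^*u'=(\alpha f+i\beta g)/\sqrt{\alpha^2+\beta^2}$ equals the phase of $x$ on $C_\pm$, and has modulus less than one elsewhere.

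In Lemma 5.1 we therefore have $D\ge0$ and $D(x)=0$. It follows that every $z\in S_\lambda(y)$ is supported in $C_\pm$ and satisfies $Bz=Bx$.

As $\tau$ ranges over $[0,\infty)$, the parameter $\lambda$ covers $[0,\lambda_*)$, where

$$\lambda_*=\sqrt{M_0^2+\varepsilon^2M_1^2}=\|B^*y\|_\infty.$$

For $\lambda\ge\lambda_*$ the only minimizer is zero. This proves (ii).

*Part (iii).* If no two columns are parallel, then $\Lambda$ is the whole space. By (5.13), $\Omega$ meets every coset of $K$. There are $|K^\perp|=|C_\pm|$ such cosets, so $|C_\pm|\le m_\ell$. The sampled characters also restrict to all characters of $K^\perp$, so $B$ is injective on vectors supported in $C_\pm$. Taking $\tau=0$ above gives the claim.

Finally, a basis pursuit decoder that is continuous at $y_0$ would have $\Psi(y_0)$ supported in $C_+\cap C_-=\emptyset$. This contradicts $A\Psi(y_0)=y_0\ne0$. ∎

### 5.5 Proof of Theorem 4.2

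Write $n=n_\ell$. Call a frequency *good* if it lies in

$$\{-n+1,\dots,-3n/4\}\cup\{3n/4+1,\dots,n\}.$$

Band $\ell$ is a complete residue system modulo $n$. The good frequencies represent $n/2$ consecutive residues.

*Step 1: a configuration of samples.* If $m\le n/64$, let $Q$ be the power of two in $[8m,16m)$. Otherwise let $Q=n$. In either case $8m\le Q\le64m$.

We seek an integer $d$ for which the complete list of samples congruent to $d$ modulo $Q/4$ is as follows:

- one sample of band $\ell$ in each of the classes $d\pm Q/4$ modulo $Q$;
- if $Q=n$, one good sample congruent to $d$ modulo $Q$;
- if $Q<n$, two good samples, congruent to $d$ and $d+Q$ modulo $2Q$.

At least $Q/4-m\ge Q/8$ classes modulo $Q/4$ contain no sample from another band. Fix a candidate $d$ in each such class. When $Q=n$, take it to be a good frequency.

Replace the number of draws in band $\ell$ by a Poisson variable of mean $m_\ell$. The candidates then succeed independently. Put $t=m_\ell/Q\le1/8$. If $Q=n$, each candidate succeeds with probability $t^3e^{-4t}$. If $Q<n$, the good frequencies are equidistributed modulo $2Q$, and the probability is $t^4e^{-4t}/16$.

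All candidates therefore fail with probability at most $\exp(-cm_\ell^4/m^3)$. The Poisson variable equals $m_\ell$ with probability at least $1/(3\sqrt{m_\ell})$. Conditioning on this event gives the stated probability. From now on, fix a successful $d$.

*Step 2: a dual vector.* The level-$\ell$ entries of $B$ are $b_\omega e^{-2\pi i\omega j/n}$, $j\in\mathbb Z_n$. Summing a geometric series shows that a level-$l$ Haar wavelet, $l\ge2$, has Fourier coefficients of modulus

$$\frac{2\sqrt{n_l}}N\,\frac{\sin^2(\pi\omega/(2n_l))}{|\sin(\pi\omega/N)|}\qquad(\omega\ne0). \tag{5.14}$$

In particular, $b_\omega\ne0$ in band $\ell$.

Let $W$ consist of the level-$\ell$ indices $kn/Q$, $k\in\mathbb Z_Q$. Multiply the $k$th of these columns by $e^{2\pi idk/Q}$. For $\nu\in\{0,\pm1,2\}$, let $\varphi_\nu$ equal $i^{\nu k}$ at the $k$th point of $W$, and zero off $W$.

The vector $B\varphi_\nu$ equals $Qb_\omega$ at samples $\omega\equiv d+\nu Q/4\pmod Q$, and vanishes at all other samples. Consequently

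$$B\varphi_2=0,\qquad B^*B\varphi_\nu=\beta_\nu\varphi_\nu\ \text{ on }W,\quad\beta_\nu>0\quad(\nu=0,\pm1).$$

Put $y_0=B\varphi_0$, $u=y_0/\beta_0$ and $f=B^*u$. Then $f=1$ on $W$. We claim that $|f|<1$ off $W$.

In level $\ell$, $|f_j|$ is the modulus of a weighted average of the numbers $e^{2\pi i\omega j/n}$, taken over the samples $\omega\equiv d\pmod Q$. If $Q<n$, these two samples differ by an odd multiple of $Q$. The two phases then agree only when $j\in W$. If $Q=n$, the set $W$ is the whole level.

Now let $j$ belong to a level $l\ne\ell$. Then $|f_j|\le\max_\omega|B_{\omega j}|/|b_\omega|$, where the maximum is over good samples. This is zero for $l=1$. For $l\ge2$, use (5.14). Bound the sine in the numerator by one when $l<\ell$. When $l>\ell$, use $\sin^2(s/2)\le\frac12\sin^2s$ for $|s|\le\pi/2$. With (4.1), this gives

$$|f_j|\le\frac{w_\ell}{w_l}\,\frac{2^{-|l-\ell|/2}}{\sin^2(3\pi/8)}\le\frac{2^{-1/2}}{\sin^2(3\pi/8)}<1.$$

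*Step 3: breaking the tie.* Let $C_+$ and $C_-$ be the parts of $W$ with $k$ even and $k$ odd. Each has size $Q/2\le32m$.

Fix a sign, and take $\zeta=1$ for $+$ and $\zeta=i$ for $-$. Write $\zeta\varphi_1=g+ig'$ with $g$ and $g'$ real. Then $g^2=\mathbf 1_{C_\pm}$. Define $e_\pm=iBg$ and

$$v=\tfrac12B\big(\zeta\varphi_1/\beta_1+\bar\zeta\varphi_{-1}/\beta_{-1}\big)=B(a_1g+ia_2g'),$$

where $a_1=\frac12(\beta_1^{-1}+\beta_{-1}^{-1})$ and $a_2=\frac12(\beta_1^{-1}-\beta_{-1}^{-1})$. On $W$ we have $B^*v=g$.

Suppose that $z_\varepsilon\in S_{\lambda_\varepsilon}(y_0+\varepsilon e_\pm)$ converges to $z$ along a sequence $\varepsilon\downarrow0$. We may assume $z\ne0$. Then $\lambda_\varepsilon$ converges to some $\lambda$, by the second fact in §5.1. Moreover $\lambda<\beta_0=\|B^*y_0\|_\infty$, since otherwise $z\in S_\lambda(y_0)=\{0\}$.

Put $\alpha=1-\lambda/\beta_0>0$. For $t\in(0,1)$ let $\tau=1/(\alpha(1+t)+\lambda a_1)$. The data have the form (5.1), with $\tau v$ in place of $v$ and

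$$p_\varepsilon=(1-\lambda_\varepsilon/\beta_0)\varphi_0\pm\alpha t\varphi_2+\varepsilon\lambda_\varepsilon\tau a_2g',\qquad q_\varepsilon=(1-\lambda_\varepsilon\tau a_1)g.$$

The limit $p$ equals $\alpha(1+t)$ on $C_\pm$ and $\alpha(1-t)$ on $C_\mp$. The limit $q$ equals $\tau pg$. Lemma 5.2 gives $z\ge0$ and

$$\sum_{j\in C_\pm}z_j\ge\sum_{j\in C_\pm}p_j=\frac{1+t}2\sum_jp_j=\frac{1+t}2\sum_jz_j.$$

Letting $t\uparrow1$ shows that $z$ is supported in $C_\pm$. ∎

### 5.6 Proof of Corollary 4.3

Since $S_{t\lambda}(ty)=tS_\lambda(y)$, the support conclusions also hold at $ty_0$. One of the disjoint sets $C_\pm$ carries at most half of $\|H\Psi(ty_0)\|_2^2$. Every image supported in that set is at distance at least $\|\Psi(ty_0)\|_2/\sqrt2$ from $\Psi(ty_0)$. Local boundedness now gives (4.2).

The vector $y_0$ is a nonzero combination of level-$\ell$ columns of $AH^*$, so it is not orthogonal to all of them. If $s_\ell\ge1$, the span of each such column lies in $\mathcal M_2$. Hence $\operatorname{dist}(ty_0,\mathcal M_2)<\|ty_0\|_2$, and $0\notin\Phi(ty_0)$.

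By (4.2), every selection of $\Phi$ is therefore discontinuous at $ty_0$. Applying this to the selection nearest to a fixed element of $\Phi(ty_0)$ rules out Hausdorff continuity. Finally, $ty_0\to0\in\mathcal M_2$ as $t\downarrow0$. ∎
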